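# Optimal Recovery of Occupation Densities from Arbitrary Spot Volatility Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Occupation densities of volatility are estimated by first estimating the volatility path and then smoothing. We ask how well any second step can do when only the accuracy of the first step is known. Suppose that estimates on blocks of length $L$ are uniformly within $a$ of the true block averages. For an Itô semimartingale with finite-variation jumps and a nonvanishing semimartingale volatility of volatility, a kernel estimator attains the rate $a^{1/3}\vee L^{1/4}$ at a fixed level. The previous bound was $(a\vee L^{1/2})^{1/5}$. For continuous processes with constant volatility of volatility, no procedure can guarantee a better rate, even if it knows the law of the process. For errors measured in $L^p$, the exponent $1/3$ becomes $p/(3p+2)$. Not knowing the uniform error $a$ costs a factor $(\log\log(1/a))^{1/3}$. A clipped estimator attains this at any fixed confidence level, and for Brownian motion the cost is unavoidable. We also obtain the exact order of the modulus of continuity of Brownian local time, as a function of the path, on sets of large Wiener measure.

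**Keywords:** occupation density; local time; spot volatility; optimal recovery; adaptation.

**JEL:** C14, C22, C58.

## 1 Introduction

An occupation density records how long a process stays near each level. When the process is a volatility, it must be estimated before its occupation density can be. The second step therefore inherits whatever errors the first step makes.

Li, Todorov, and Tauchen (2013) introduced this two-step method for prices without noise. Zhang, Li, and Bollerslev (2022), henceforth ZLB, extended it to noisy prices, to the volatility $\gamma$ of the noise, and to its ratio $\varphi=\gamma/\sigma$ with the price volatility. Their Theorem 2 is deliberately independent of the spot estimator. It assumes only that estimates on blocks of length $L$ are uniformly within $a$ of the block averages. For an occupation density as rough as Brownian local time, it gives the rate $(a\vee L^{1/2})^{1/5}$.

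This formulation raises a question that seems not to have been asked: what is the best rate that *any* theorem of this kind can deliver? One might guess $a^{1/2}$. That is the effect on Brownian local time of shifting the path by $a$. Up to a logarithm, it also bounds the effect of a martingale perturbation of size $a$ (Barlow and Yor (1982)).

We show that the answer is $a^{1/3}\vee L^{1/4}$. The upper bound allows leverage, finite-variation jumps, and a stochastic volatility of volatility that does not vanish. The lower bound holds in every continuous model with constant volatility of volatility and a fixed initial value. It applies to all procedures, including those that know the model and use the time ordering of the estimates.

When $a$ is unknown, $a^{1/3}$ must be replaced by $(a\log\log(1/a))^{1/3}$. We attain this rate under the same conditions, with one constant tuned to the confidence level, and prove it necessary for Brownian motion. The same function is the exact modulus of Brownian local time in the uniform norm, once a set of paths of small probability is discarded.

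The closest earlier result is that of Chao and Dobriban (2023), who estimate an $s$-Hölder density from i.i.d. data under Wasserstein contamination. At $s=1/2$ their exponent coincides with ours, and our Lemma 1 is a pathwise form of their upper-bound calculation. Their lower bound compares different densities in a Hölder ball, and it does not apply here. Our law is fixed and our data are ordered in time. Moving the path by a map of its level would change its quadratic variation, which ordered data reveal. We use instead an adapted error that bends the path briefly near the target level.

The rate $L^{1/4}$ is familiar for discretely observed processes; see Jacod (1998) and Altmeyer and Le Guével (2022). We need it for block averages, and adapt Jacod's use of a Poisson equation. Our comparison of bandwidths is in the spirit of Lepski (1990). Mixing over scales to obtain an iterated logarithm is an idea from adaptive testing (Spokoiny (1996)). Liu and Gao (2019) study adaptation to Huber contamination, and Bass and Burdzy (2023) study local times along Hölder curves.

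Section 2 sets out the problem. Section 3 gives the main results, and Section 4 gives two applications. Section 5 concludes. The proofs are in Section 6.

## 2 Theoretical setup and assumptions

### 2.1 The latent process and the first step

Let $\theta$ be a $d$-dimensional process on $[0,1]$, and let $Z=g(\theta)$. In ZLB, $\theta=(\sigma^2,\gamma^2)$ and $Z$ is $\sigma$, $\gamma$ or $\varphi$.

Divide $[0,1]$ into $M_n$ blocks of length $L_n=1/M_n\to0$. Let $\bar\theta_i$ be the average of $\theta$ over block $i$, and put $\bar Z_i=g(\bar\theta_i)$. We identify a vector indexed by blocks with a step function, and write $\|\cdot\|_p$ for the norm of $L^p[0,1]$.

The first step delivers a vector $\hat Z$. All that we know about it is

$$\|\hat Z-\bar Z\|_p=O_p(a_n),\qquad a_n\to0, \tag{2.1}$$

for some $p\in[1,\infty]$. The errors may be biased and may depend on the path in any way. Condition (ii) of Theorem 2 in ZLB gives (2.1) with $p=\infty$. Throughout,

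$$q\equiv1+1/p,\qquad\text{so that}\qquad \frac1{2q+1}=\frac p{3p+2}.$$

### 2.2 Occupation densities

Fix a level $x$. Let $H\ge0$ be an even $C^\infty$ kernel with integral one, supported in $[-1,1]$ and positive on $[-1/2,1/2]$. For $\delta_k\equiv2^{-k}$ and a function $y$ on $[0,1]$, set

$$F_k(y)\equiv\int_0^1\frac1{\delta_k}H\Big(\frac{y_t-x}{\delta_k}\Big)dt .$$

Our target is the occupation density $f\equiv f_Z(x)$. We use the version $f=\lim_kF_k(Z)$, which exists almost surely by Lemma 2. It agrees with any version that is $L^1$-continuous in the level, as assumed in ZLB. For Brownian motion it is the usual local time.

### 2.3 Regularity conditions

**Assumption 1.** *The function $g$ is $C^2$ on an open convex set containing the values of $\theta_t$ and $\theta_{t-}$. There are stopping times $\tau_m\uparrow\infty$ such that the following hold.*

*(i) We have*
$$\theta_t=\theta_0+\int_0^tb_sds+\int_0^t\varsigma_sdW_s+\int_0^t\!\!\int\zeta(s,z)\mu(ds,dz).$$
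*Here $W$ is a multivariate Brownian motion, $\mu$ is a Poisson measure with compensator $dt\otimes\nu(dz)$, and $b,\varsigma$ are locally bounded. The predictable function $\zeta$ satisfies $\|\zeta(t,z)\|\wedge1\le\Gamma_m(z)$ for $t\le\tau_m$, with $\Gamma_m$ deterministic and $\nu$-integrable.*

*(ii) The spot variance of $Z$, namely $c_t\equiv\|\varsigma_t^\top\nabla g(\theta_t)\|^2$, satisfies $c_t>0$ and $c_{t-}>0$. It is an Itô semimartingale with locally bounded drift and diffusion coefficients. Its jumps are driven by $\mu$, with sizes $\zeta'$ such that $|\zeta'(t,z)|^2\wedge1\le\Gamma_m(z)$ for $t\le\tau_m$.*

No condition is placed on prices, noise or sampling times. They enter only through (2.1).

## 3 Optimal recovery of the occupation density

### 3.1 Known first-step accuracy

Let $k_n$ be the largest $k$ with $\delta_k\ge L_n^{1/2}$.

**Theorem 1.** *Suppose that Assumption 1 and (2.1) hold. Choose $k=k(n)\le k_n$ with $\delta_k\asymp a_n^{2/(2q+1)}\vee L_n^{1/2}$. Then*
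$$F_k(\hat Z)-f=O_p\big(a_n^{1/(2q+1)}\vee L_n^{1/4}\big).$$

For $p=\infty$ the exponent of $a_n$ is $1/3$. For $p=1$ it is $1/5$, the exponent in ZLB, whose proof uses the first-step error only through its $L^1$ norm.

In the next theorem, $V_n$ is any random element independent of $Z$ that the estimator may use. An *adapted error* is a continuous process adapted to the filtration of $Z$.

**Theorem 2.** *Let $\theta=Z$ be scalar and $g$ the identity. Suppose that $Z_t=z_0+\int_0^tb_sds+\sqrt c\,B_t$, where $B$ is a Brownian motion, $z_0$ and $c>0$ are constants, and $b$ is adapted and locally bounded. For each $p$ and $\varepsilon>0$, there is $\kappa>0$ with the following properties.*

*(a) For any positive $a_n\to0$ and any measurable $T_n$, there are adapted errors $e^n$ with $\|e^n\|_p\le a_n$ such that*
$$\limsup_n\mathbb P\big(|T_n(Z+e^n,V_n)-f|\le\kappa a_n^{1/(2q+1)},\ f>0\big)\le\varepsilon .$$

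*(b) For any measurable $T_n$,*
$$\limsup_n\mathbb P\big(|T_n(\bar Z,V_n)-f|\le\kappa L_n^{1/4},\ f>0\big)\le\varepsilon .$$

By Jensen's inequality, the block averages of $Z+e^n$ satisfy (2.1). The rate in Theorem 1 is therefore optimal in each of these models. Examples include $Z=\sigma$ in the Heston model under the Feller condition, and $Z=\log\varphi$ when $(\log\sigma,\log\gamma)$ is a nondegenerate Gaussian Ornstein–Uhlenbeck process.

The mechanism for $p=\infty$ is as follows. Of the time intervals of length $\delta^2$, about $1/\delta$ begin at a distance of order $\delta$ from $x$. Bending the path by $a$ on each of them changes $f$ by an amount of order $a/\delta$. The Kullback–Leibler cost is of order $a^2/\delta^3$. At $\delta=a^{2/3}$, the change is $a^{1/3}$ and the cost is bounded.

### 3.2 Unknown first-step accuracy

Put $\rho_k\equiv(\delta_k\log(k+2))^{1/2}$, and let $[u]_r$ denote $u$ truncated to $[-r,r]$. For $\lambda>0$, define

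$$T_\lambda(y)\equiv F_0(y)+\sum_{k=1}^{k_n}\big[F_k(y)-F_{k-1}(y)\big]_{\lambda\rho_k}.$$

This estimator uses every bandwidth, but limits each refinement to the size that a true path could produce. Its error is governed by the increasing function

$$\omega_p(a)\equiv\big(a\,[\log\log(20+1/a)]^q\big)^{1/(2q+1)},\qquad\omega_p(0)\equiv0 .$$

**Theorem 3.** *(a) Suppose that Assumption 1 holds, and let $\varepsilon>0$. There is $\lambda$, depending only on $\varepsilon$, $H$ and the model, with the following property. For each $p$ there is $K$ such that, for every $n$, with probability at least $1-\varepsilon$,*
$$|T_\lambda(y)-f|\le K\big(\omega_p(\|y-\bar Z\|_p)+L_n^{1/4}\big)$$
*simultaneously for all $y\in\mathbb R^{M_n}$ with $\|y-\bar Z\|_p\le1$.*

*(b) Let $\theta=Z$ be a Brownian motion and $g$ the identity. Let $T_n$ be any estimators with $T_n(\bar Z)-f=O_p(L_n^\alpha)$ for some $\alpha\in(0,1/4]$. For each $p$ and $\varepsilon>0$, there are $\kappa>0$, a sequence $a_n\to0$ with $a_n^{1/(2q+1)}\ge L_n^{\alpha/2}$ for large $n$, and adapted errors with $\|e^n\|_p\le a_n$, such that*
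$$\limsup_n\mathbb P\big(|T_n(\hat Z)-f|\le\kappa\,\omega_p(a_n),\ f>0\big)\le\varepsilon ,$$
*where $\hat Z$ is the vector of block averages of $Z+e^n$.*

In part (b), knowing $a_n$ would give the rate $a_n^{1/(2q+1)}$. Thus any estimator with a polynomial rate on exact block averages loses an iterated logarithm at some other error level.

## 4 Two applications

### 4.1 Noisy high-frequency prices

Let $\Delta_n$ be the sampling interval and $L_n\asymp\Delta_n^\tau$, with $\tau<11/60$. Under its conditions, Theorem 1 of ZLB gives (2.1) for $Z=\sigma$, with $p=\infty$ and
$$a_n=\Delta_n^{1/4-\tau}\vee\Delta_n^{11/40-3\tau/2}.$$
With Hölder exponent $1/2$ for the density, their Theorem 2 yields at best $\Delta_n^{11/800}$. If Assumption 1 also holds, our Theorem 1 with $\tau=11/90$ yields $\Delta_n^{11/360}$ from the same spot estimates.

Theorem 2 sets a ceiling on such improvements. Suppose that a first step achieves $a_n\asymp\Delta_n^{1/4}L_n^{-1/2}$, the order of the sampling error on a single block. The best guarantee that follows from this fact alone is $\Delta_n^{1/20}$, reached at $L_n\asymp\Delta_n^{1/5}$. A faster rate must use more than the size of the errors, for example that they are nearly centered.

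Such extra structure need not exist. If the noise has a small diffusive component, the cube root binds every estimator based on prices.

**Corollary 1.** *Let $Z=\log\sigma^2$ be as in Theorem 2, and let $W,W'$ be independent Brownian motions, independent of $Z$. Suppose that $\int\sigma\,dW+\int\upsilon\,dW'$ is observed with additive noise, where the noise and the sampling times are independent of $(Z,W,W')$. For each $\varepsilon>0$ there is $\kappa>0$ such that the following holds. For any positive $a_n\to0$ and any estimators $T_n$, there are adapted processes $\upsilon=\upsilon^n$ with $\upsilon^2\le a_n\sigma^2$ and*
$$\limsup_n\mathbb P\big(|T_n-f|\le\kappa a_n^{1/3},\ f>0\big)\le\varepsilon .$$

### 4.2 Local time as a function of the path

For $z\in C[0,1]$, let $\ell(z)\equiv\limsup_kF_k(z)$. Under Wiener measure, this is the local time at $x$.

**Corollary 2.** *Fix $p\in[1,\infty]$.*

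*(a) For each $\varepsilon>0$, there are $K$ and a Borel set $A$ of Wiener measure at least $1-\varepsilon$ such that*
$$|\ell(z)-\ell(z')|\le K\omega_p(\|z-z'\|_p)$$
*for all $z,z'\in A$ with $\|z-z'\|_p\le1$.*

*(b) For each $\eta\in(0,1]$, there is $\kappa>0$ such that every Borel set $A\subset\{\ell>2\eta\}$ of positive Wiener measure contains arbitrarily close pairs $z\ne z'$ with*
$$|\ell(z)-\ell(z')|\ge\kappa\,\omega_p(\|z-z'\|_p).$$

In the uniform norm, local time is thus Hölder of every order below $1/3$ off a small set. It is not Hölder of order $1/3$ on any set of positive measure on which it is positive.

## 5 Conclusion

In the models of Theorem 2, a uniform error bound $a$ on blocks of length $L$ determines the occupation density at a given level to within $a^{1/3}\vee L^{1/4}$, and no better. For Brownian motion, not knowing $a$ costs exactly an iterated logarithm. The upper bounds hold throughout Assumption 1. We have not identified sharp constants, or proved the lower bounds separately for each model with stochastic volatility of volatility.

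## 6 Proofs

The letter $K$ denotes a constant, independent of $n$ and $k$, whose value may change. We write $L=L_n$ and $w(y)\equiv1/(1+y^2)$. Note that

$$w(y+h)\le2(1+h^2)w(y). \tag{6.1}$$

For Theorems 1 and 3(a), localization lets us work under a stronger assumption.

**Assumption 2.** *Assumption 1 holds, and $g$ has bounded first and second derivatives on $\mathbb R^d$. The processes $b,\varsigma,c,1/c$ and the drift and diffusion coefficients of $c$ are bounded. Moreover, $\|\zeta\|\le\Gamma$ and $|\zeta'|^2\le\Gamma$ for a bounded $\nu$-integrable function $\Gamma$.*

To keep $c$ away from zero after the localizing time, replace it by a smooth truncation of its localized version. Then freeze $\theta$, and add to $g$ an extra coordinate that has spot variance $c$ from that time on.

Under Assumption 2,
$$Z_t=Z_0+\int_0^tb^Z_sds+\int_0^t\sqrt{c_s}\,dB_s+\sum_{s\le t}\Delta Z_s .$$
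Here $b^Z$ is bounded, $B$ is a Brownian motion, and $|\Delta Z_s|\le K\Gamma(z)$ at each atom $(s,z)$ of $\mu$. Also $\mathbb E[|c_t-c_s|^2\mid\mathcal F_s]\le K(t-s)$.

### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $\|y-z\|_p\le a$ and $a\delta_k^{-q}\le1$. Put $m\equiv\delta_k^{-1}\mathrm{Leb}\{t:|z_t-x|\le2\delta_k\}$. Then*
$$|F_k(y)-F_k(z)|\le K(1+m)\,a\delta_k^{-q}.$$
*Moreover, $m\le KF_{k-2}(z)$ for $k\ge2$, and $m\le2$ otherwise.*

*Proof.* Write $\delta=\delta_k$. Where $|y_t-z_t|\le\delta$, the two integrands differ by at most $K\delta^{-2}|y_t-z_t|1_{\{|z_t-x|\le2\delta\}}$. By Hölder's inequality, these times contribute at most $K\delta^{-2}a(m\delta)^{1-1/p}$.

For $p=\infty$, the remaining times form a null set. For $p<\infty$, they have measure at most $(a/\delta)^p$, so they contribute at most $K(a\delta^{-q})^p\le Ka\delta^{-q}$. The last claim holds because $H$ is bounded below on $[-1/2,1/2]$. *Q.E.D.*

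**Lemma 2.** *Under Assumption 2:*

*(a) $\mathbb E\int_0^1w((Z_t-x)/\delta)dt\le K\delta$ for all $\delta>0$;*

*(b) $F_k(Z)$ converges almost surely to a limit $f$, and $\mathbb E|F_k(Z)-f|\le K\delta_k^{1/2}$;*

*(c) $\sup_{k\ge1}|F_k(Z)-F_{k-1}(Z)|/\rho_k<\infty$ almost surely.*

*Proof.* (a) Take $\Phi$ with $\Phi'(z)=\arctan((z-x)/\delta)$. Itô's formula gives
$$\frac1{2\delta}\int_0^1c_t\,w\Big(\frac{Z_t-x}\delta\Big)dt=\Phi(Z_1)-\Phi(Z_0)-\int_0^1\Phi'(Z_t)(b^Z_tdt+\sqrt{c_t}\,dB_t)-\sum_{t\le1}\Delta\Phi(Z)_t .$$
Since $|\Phi'|\le\pi/2$, the right side has expectation at most $K$.

(b) The function $2H(2u)-H(u)$ is even and has integral zero. It therefore equals $G''(u)$ for a smooth $G$ supported in $[-1,1]$. Let $\delta=\delta_k$ and $G_k(z)\equiv\delta G((z-x)/\delta)$, so that
$$F_{k+1}(Z)-F_k(Z)=\int_0^1G_k''(Z_t)dt .$$
Apply Itô's formula to $G_k(Z)$ and integrate $2/c_-$ against the result. This gives $F_{k+1}(Z)-F_k(Z)=N_k+R_k$, where
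$$N_k\equiv-2\int_0^1c_t^{-1/2}G_k'(Z_t)dB_t,$$
$$R_k\equiv2\int_0^1\frac{dG_k(Z)_t}{c_{t-}}-2\int_0^1\frac{G_k'(Z_t)b_t^Z}{c_t}dt-2\sum_{t\le1}\frac{\Delta G_k(Z)_t}{c_{t-}}.$$

Integrate the first term of $R_k$ by parts. Since $|G_k|\le K\delta$, the boundary term and $\int G_k(Z_-)d(1/c)$ have $L^1$ norm at most $K\delta$. The covariation $[G_k(Z),1/c]$ and the other terms of $R_k$ are bounded by
$$K\int_0^1|G_k'(Z_t)|dt+K\sum_{t\le1}|\Delta G_k(Z)_t| .$$
The integral has mean at most $K\delta$, by (a). For the sum, note that
$$|G_k(z+r)-G_k(z)|\le K(|r|\wedge\delta)1_{\{|z-x|\le\delta+|r|\}}.$$
By (a) again, the sum has mean at most $K\int(\Gamma\wedge\delta)(\delta+\Gamma)d\nu\le K\delta$. Thus $\mathbb E|R_k|\le K\delta_k$. Part (a) also gives $\mathbb EN_k^2\le K\delta_k$. Summing over $k$ proves (b).

(c) By (b), $F^*\equiv\sup_kF_k(Z)$ is finite. For $k\ge1$, the martingale defining $N_k$ has quadratic variation at most $K\delta_kF^*$. The exponential martingale inequality gives
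$$\mathbb P(|N_k|>A\rho_k,\ F^*\le C)\le2(k+2)^{-A^2/(KC)},$$
which is summable for large $A$. Also $\sum_k\mathbb E|R_k|/\rho_k<\infty$. The Borel–Cantelli lemma completes the proof. *Q.E.D.*

**Lemma 3.** *Under Assumption 2, $\mathbb E|F_k(\bar Z)-F_k(Z)|\le KL\delta_k^{-3/2}$ for $k\le k_n$.*

*Proof.* Write $\delta=\delta_k$ and $t_i=iL$, and index the block $[t_i,t_{i+1}]$ by $i$. Let $\mathbb E_i$ denote conditional expectation given $\mathcal F_{t_i}$. Put
$$y_i\equiv\frac{Z_{t_i}-x}\delta,\qquad v_i\equiv\frac{c_{t_i}L}{\delta^2}\le K,\qquad\beta^i_s\equiv\frac{B_{t_i+sL}-B_{t_i}}{\sqrt L},\qquad\beta_i^*\equiv\sup_{s\le1}|\beta_s^i| .$$
On the block, $\mathbb E_i(Z_t-Z_{t_i})^2\le K\delta^2$. By (6.1) and Jensen's inequality, $w(y_i)\le K\mathbb E_iw((Z_t-x)/\delta)$. Lemma 2(a) then gives

$$\mathbb E\sum_iL\,w(y_i)\le K\delta. \tag{6.2}$$

*Step 1: freezing the coefficients.* Define
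$$r_i\equiv\Big|\bar Z_i-\int_0^1Z_{t_i+sL}ds\Big|+\sup_{s\le1}\big|Z_{t_i+sL}-Z_{t_i}-\sqrt{c_{t_i}L}\,\beta_s^i\big| .$$
We claim that

$$\mathbb E_i[(1+\beta_i^{*2})r_i]\le KL. \tag{6.3}$$

Let $J_i$ be the integral of $\Gamma$ against $\mu$ over the block. It is independent of $(\mathcal F_{t_i},\beta^i)$, and $\mathbb E[J_i+J_i^2]\le KL$.

The supremum in $r_i$ is at most $KL+KJ_i$ plus the running maximum of $|\int(\sqrt{c_t}-\sqrt{c_{t_i}})dB_t|$. That maximum has conditional $L^2$ norm at most $KL$. By Taylor's formula, the first term of $r_i$ is at most $K\sup_t\|\theta_t-\theta_{t_i}\|^2$. This is bounded by $KJ_i^2$ plus a variable with conditional $L^2$ norm at most $KL$. Independence and the Cauchy–Schwarz inequality give (6.3).

Next, any $\phi$ with $|\phi|+|\phi'|\le Kw$ satisfies

$$|\phi(y+r/\delta)-\phi(y)|\le K\delta^{-3/2}(w(y)+\delta)|r|. \tag{6.4}$$

Indeed, by (6.1) the left side is at most $Kw(y)|r|/\delta$ if $|r|\le\delta$, and at most $Kw(y)r^2/\delta^2$ if $\delta<|r|\le\sqrt\delta$. If $|r|>\sqrt\delta$, it is at most $K\le K|r|\delta^{-1/2}$.

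Apply (6.4) to $H$, and use (6.1)–(6.3). Up to an error with $L^1$ norm at most $KL\delta^{-3/2}$, the difference $F_k(\bar Z)-F_k(Z)$ equals $(L/\delta)\sum_id_i$, where
$$d_i\equiv H\Big(y_i+\sqrt{v_i}\int_0^1\beta_s^ids\Big)-\int_0^1H(y_i+\sqrt{v_i}\,\beta_s^i)ds .$$
It remains to prove that $\mathbb E|\sum_id_i|\le K\delta^{-1/2}$.

*Step 2: a Poisson equation.* Write $H(y)=\int\hat H(u)e^{\mathrm iuy}du$, and set
$$Q(t)\equiv\frac1t-\frac{e^{-t/3}}{1-e^{-t}},\qquad U_v(y)\equiv\int\hat H(u)\,Q(vu^2/2)\,e^{\mathrm iuy}du .$$
The singularity of $Q$ at zero is removable, and $Q$ and all its derivatives are bounded on $[0,\infty)$. Since $\hat H$ is a Schwartz function,
$$|U_v|+|U_v'|+|\partial_vU_v|\le Kw\qquad\text{uniformly in }v\in[0,K].$$

Let $\tilde y_{i+1}\equiv y_i+\sqrt{v_i}\,\beta_1^i$ and $d_i'\equiv U_{v_i}(\tilde y_{i+1})-U_{v_i}(y_i)$. The variable $\int_0^1\beta_s^ids$ has variance $1/3$. With $t=v_iu^2/2$, we therefore have
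$$\mathbb E_id_i=\int\hat H(u)\Big(e^{-t/3}-\frac{1-e^{-t}}t\Big)e^{\mathrm iuy_i}du=\int\hat H(u)Q(t)(e^{-t}-1)e^{\mathrm iuy_i}du=\mathbb E_id_i' .$$
Thus the $d_i-d_i'$ are martingale differences. They are bounded by $K\sqrt{v_i}\,\beta_i^*(1+\beta_i^{*2})w(y_i)$. By (6.2), their sum has second moment at most $K/\delta$.

*Step 3: telescoping.* We have
$$\sum_id_i'=U_{v_{M_n}}(y_{M_n})-U_{v_0}(y_0)+\sum_i(U_{v_i}-U_{v_{i+1}})(\tilde y_{i+1})+\sum_i\big(U_{v_{i+1}}(\tilde y_{i+1})-U_{v_{i+1}}(y_{i+1})\big).$$
The boundary terms are bounded. The absolute value of the $i$th term of the first sum has conditional mean at most $KL^{3/2}\delta^{-2}w(y_i)$. By (6.2), that sum has $L^1$ norm at most $K\sqrt L/\delta\le K$. By (6.1)–(6.4), the second sum has $L^1$ norm at most $K\delta^{-1/2}$. *Q.E.D.*

*Proof of Theorem 1.* Lemma 3 gives
$$\sum_{k\le k_n}\delta_k^{-1/2}\,\mathbb E|F_k(\bar Z)-F_k(Z)|\le K\sum_{k\le k_n}L\delta_k^{-2}\le K .$$
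Together with Lemma 2, this shows that

$$\Lambda_n\equiv\max_{k\le k_n}F_k(\bar Z)+\max_{1\le k\le k_n}\frac{|F_k(\bar Z)-F_{k-1}(\bar Z)|}{\rho_k}+\frac{|F_{k_n}(\bar Z)-f|}{L^{1/4}} \tag{6.5}$$

is tight. The same lemmas give $F_k(\bar Z)-f=O_p(\delta_k^{1/2})$ for $k=k(n)$. Since $a_n\delta_k^{-q}\to0$, Lemma 1 gives $F_k(\hat Z)-F_k(\bar Z)=O_p(a_n\delta_k^{-q})$. The choice of $\delta_k$ finishes the proof. *Q.E.D.*

### 6.2 Proof of Theorem 2

Until the last paragraph of this subsection, $Z$ is a standard Brownian motion started at $z_0$, and $x=0$.

Let $\psi$ be continuous on $[0,1]$ with $\psi(0)=0$, slope $-1$ on $[1/4,3/4]$, and slope $1$ elsewhere. Then $\psi>0$ on $(0,1/2)$ and $\psi(1-t)=-\psi(t)$. Also $\int\psi=\int\psi'=0$ and $\int\psi'^2=1$.

Fix $\eta\in(0,1]$ and $\delta$ with $\delta^{-2}$ an integer. Put $N\equiv\lfloor\eta/\delta\rfloor$. For a path $z$, consider the intervals $[j\delta^2,(j+1)\delta^2]$ with $j\ge1$. Call such an interval *active* if $z_{j\delta^2}\in[2\delta,3\delta]$ and fewer than $N$ earlier intervals are active. Let $h(z)_t\equiv\delta\psi(t/\delta^2-j)$ on active intervals, and $h(z)_t\equiv0$ elsewhere. Define
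$$S_sz\equiv z+s\,h(z).$$

The map $h$ is adapted, and

$$\|h(z)\|_p\le\delta(N\delta^2)^{1/p}\le\delta^q. \tag{6.6}$$

The shift $S_s$ preserves the values on the grid $\{j\delta^2\}$ and the averages over the grid intervals. In particular, $S_sS_{s'}=S_{s+s'}$.

Put $Z^j_t\equiv Z_{(j+t)\delta^2}/\delta$ and $\xi_j\equiv\int_0^1\psi'(t)dZ_t^j$. Given the grid values, the $\xi_j$ are independent standard normal variables, and the shift is deterministic. By the Cameron–Martin formula, the law of $S_sZ$ has density
$$D\equiv\exp\sum_{j\text{ active}}(s\xi_j-s^2/2)$$
with respect to the law of $Z$. It satisfies

$$\mathbb E[D\mid\text{grid values}]=1,\qquad\mathbb ED^2\le e^{s^2N}. \tag{6.7}$$

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. If $\delta\to0$, $s\downarrow0$ and $\liminf s^2/\delta>0$, then*
$$\mathbb P\big(\ell(Z)>2\eta,\ \ell(S_sZ)-\ell(Z)<c_0\eta s\big)\to0 .$$

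*Proof.* Let $\Xi_s(z)\equiv\ell(z+s\psi)-\ell(z)$. By additivity and scaling of local time,

$$\ell(S_sZ)-\ell(Z)=\delta\sum_{j\text{ active}}\Xi_s(Z^j)\quad\text{a.s.} \tag{6.8}$$

Whether interval $j$ is active is known at time $j\delta^2$. If it is active, then $Z^j$ is conditionally a Brownian motion started at some $u\in[2,3]$. Write $\mathbb E_u$ for expectation under that law, and $\phi_t$ for the $N(0,t)$ density.

*Step 1: the conditional mean.* We have $\mathbb E_u\ell(\cdot+s\psi)=\int_0^1\phi_t(u+s\psi(t))dt$. Its derivative in $s$ at zero is
$$-\frac u{\sqrt{2\pi}}\int_0^1\psi(t)\,t^{-3/2}e^{-u^2/(2t)}dt .$$
Since $u^2>3$, the function $t^{-3/2}e^{-u^2/(2t)}$ is strictly increasing on $(0,1]$. The antisymmetry of $\psi$ then makes the derivative strictly positive. The derivative is continuous in $(u,s)$. Hence $\mathbb E_u\Xi_s\ge4c_0s$ for all $u\in[2,3]$ and all small $s>0$.

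*Step 2: the fluctuation.* We claim that $V(s)\equiv\int_2^3\mathbb E_u\Xi_s^2\,du\to0$ as $s\to0$. The moments $\mathbb E_u\ell^4$ are bounded in $u$. For any functional $\Psi$, the Cameron–Martin formula gives
$$\mathbb E_u\Psi(\cdot+s\psi)^2\le e^{s^2/2}(\mathbb E_u\Psi^4)^{1/2}.$$
Approximating $\ell$ in $L^4$ by bounded continuous functionals shows that $\mathbb E_u\Xi_s^2\to0$ for each $u$. Dominated convergence proves the claim.

The density of $Z_{j\delta^2}/\delta$ is at most $j^{-1/2}$. The martingale part of (6.8) therefore has second moment at most
$$\delta^2\sum_{1\le j\le\delta^{-2}}j^{-1/2}V(s)\le2\delta V(s)=o(s^2).$$

*Step 3: the number of active intervals.* We use the standard approximation of Brownian local time (Jacod (1998), Theorem 1.1). For a bounded interval $I$, it states that
$$\delta\sum_{j<\delta^{-2}}1_{\{Z_{j\delta^2}/\delta\in I\}}\to|I|\,\ell(Z)\quad\text{in probability}.$$
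On $\{\ell(Z)>2\eta\}$, apart from an event of vanishing probability, there are thus exactly $N\ge\eta/(2\delta)$ active intervals. By Step 1, the compensator of (6.8) is then at least $2c_0\eta s$. By Step 2, the martingale part is $o_p(s)$. *Q.E.D.*

*Proof of Theorem 2.* Let $\varepsilon\le1$. Choose $\eta$ with $\mathbb P(0<\ell(Z)\le2\eta)\le\varepsilon$, and an integer $J\ge1/\varepsilon$. Let $\delta=\delta(n)\to0$, and put
$$s\equiv\varepsilon\sqrt\delta/J,\qquad\kappa'\equiv c_0\eta\varepsilon/(3J).$$
For $0\le i\le J$, we have $(is)^2N\le\varepsilon^2$. By (6.7), the law of $S_{is}Z$ is within $\varepsilon$ of that of $Z$ in total variation, and its density is bounded in $L^2$.

Consider the $J+1$ proxies $S_{-is}Z$. Replacing $Z$ by $S_{is}Z$ gives
$$\mathbb P\big(|T_n(S_{-is}Z,V_n)-\ell(Z)|\le\kappa'\sqrt\delta,\ \ell(Z)>2\eta\big)\le\varepsilon+\mathbb P(E_i),$$
where
$$E_i\equiv\big\{|T_n(Z,V_n)-\ell(S_{is}Z)|\le\kappa'\sqrt\delta,\ \ell(S_{is}Z)>2\eta\big\}.$$

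Let $i<i'$. On $E_i\cap E_{i'}$, the values $\ell(S_{is}Z)$ and $\ell(S_{i's}Z)$ differ by at most $2\kappa'\sqrt\delta<c_0\eta s$. Lemma 4 also applies to $S_{is}Z$ in place of $Z$, because its density is bounded in $L^2$. Hence $\mathbb P(E_i\cap E_{i'})\to0$, and so $\min_i\mathbb P(E_i)\le1/(J+1)+o(1)$. For a minimizing index $i=i(n)$,

$$\limsup_n\mathbb P\big(|T_n(S_{-is}Z,V_n)-\ell(Z)|\le\kappa'\sqrt\delta,\ \ell(Z)>0\big)\le3\varepsilon. \tag{6.9}$$

For (a), take $\delta^{-2}=\lceil a_n^{-4/(2q+1)}\rceil$ and $e^n=-is\,h(Z)$. By (6.6), $\|e^n\|_p\le\delta^{q+1/2}\le a_n$. Also $\sqrt\delta\sim a_n^{1/(2q+1)}$. For (b), take $\delta^2=L_n$, so that $S_{-is}Z$ and $Z$ have the same block averages. In both cases (6.9) is the assertion, after renaming $\varepsilon$ and $\kappa$.

For the general model, rescale so that $c=1$. Since $\int_0^1b_t^2dt<\infty$ almost surely, the law of $Z$ is absolutely continuous with respect to Wiener measure started at $z_0$. Events of sufficiently small Wiener probability thus have small probability in the model, and the conclusions carry over. *Q.E.D.*

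### 6.3 Proof of Theorem 3

*Proof of part (a).* By (6.5), we can choose $\lambda$ with $\mathbb P(\Lambda_n\le\lambda)\ge1-\varepsilon$ for all $n$. On this event, no truncation occurs at $\bar Z$. Therefore $T_\lambda(\bar Z)=F_{k_n}(\bar Z)$, which is within $\lambda L^{1/4}$ of $f$.

Let $a=\|y-\bar Z\|_p>0$. Since $T_\lambda$ is bounded, we may assume that $a$ is small. Let $k^*$ be the largest $k$ with
$$\delta_k\ge\big(a^2/\log\log(1/a)\big)^{1/(2q+1)}.$$
Then $a\delta_{k^*}^{-q}\asymp\rho_{k^*}\asymp\omega_p(a)$.

Truncation is 1-Lipschitz. We use Lemma 1 for the terms with $k\le k^*$, and the truncation bound for the others. This gives

$$|T_\lambda(y)-T_\lambda(\bar Z)|\le K(1+\lambda)\sum_{k\le k^*}a\delta_k^{-q}+2\lambda\sum_{k>k^*}\rho_k\le K(1+\lambda)\,\omega_p(a). \tag{6.10}$$

This proves part (a). *Q.E.D.*

For part (b), return to the setting of Section 6.2. Let $\mathcal K$ be a set of $R\ge2$ consecutive positive integers. For $k\in\mathcal K$, let $S^k$ be the shift with $\delta=\delta_k$ and amplitude
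$$s_k\equiv(\delta_k\log R/2)^{1/2}.$$

**Lemma 5.** *For every Borel set $A\subset C[0,1]$,*
$$\Big|\frac1R\sum_{k\in\mathcal K}\mathbb P(S^kZ\in A)-\mathbb P(Z\in A)\Big|\le R^{-1/4}.$$

*Proof.* Let $D_k$ be the density for $S^k$, and let $\mathcal G_k$ be generated by the grid values with spacing $\delta_k^2$. The slope of $\psi$ is constant on each quarter of $[0,1]$, so $D_k$ is $\mathcal G_{k+1}$-measurable. By (6.7), $\mathbb E[D_k\mid\mathcal G_k]=1$ and $\mathbb ED_k^2\le R^{1/2}$. The variables $D_k-1$ are therefore orthogonal, and
$$\mathbb E\Big(\frac1R\sum_{k\in\mathcal K}D_k-1\Big)^2\le R^{-1/2}.$$
The Cauchy–Schwarz inequality gives the claim. *Q.E.D.*

*Proof of part (b).* Choose $\eta$ with $\mathbb P(0<\ell(Z)\le2\eta)\le\varepsilon$. Take $\mathcal K=\{k:L^\alpha\le\delta_k\le L^{\alpha/2}\}$, so that $R\asymp\log(1/L)$.

Let $A_n$ be the set of paths $z$ for which $T_n$, applied to the block averages of $z$, differs from $\ell(z)$ by more than $L^{3\alpha/4}$. By hypothesis, $\mathbb P(Z\in A_n)\to0$. By Lemma 5, there is $k=k(n)\in\mathcal K$ with $\mathbb P(S^kZ\in A_n)\to0$.

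Set $e^n=S^kZ-Z$ and $a_n=s_k\delta_k^q$. By (6.6), $\|e^n\|_p\le a_n$. For large $n$, we have $a_n^{1/(2q+1)}\ge\delta_k^{1/2}\ge L^{\alpha/2}$. Since $\log\log(1/a_n)\sim\log R$,

$$\omega_p(a_n)^{2q+1}\asymp s_k(\delta_k\log R)^q\asymp s_k^{2q+1}. \tag{6.11}$$

Lemma 4 applies. On $\{\ell(Z)>2\eta\}$, apart from an event of vanishing probability,
$$T_n(\hat Z)-\ell(Z)\ge\ell(S^kZ)-\ell(Z)-L^{3\alpha/4}\ge c_0\eta s_k/2 .$$
Together with (6.11), this proves part (b). *Q.E.D.*

### 6.4 Proofs of the corollaries

*Proof of Corollary 1.* For an adapted error with $\|e\|_\infty\le a_n/4$, take
$$\upsilon^2=\sigma^2\big(\exp(e+a_n/4)-1\big).$$
When $a_n\le1$, this lies between $0$ and $a_n\sigma^2$. Given $Z$, the sum of the two stochastic integrals has the law of
$$t\mapsto B'\Big(\int_0^t\exp(Z_s+e_s+a_n/4)\,ds\Big),$$
where $B'$ is a Brownian motion independent of $Z$. Jointly with $Z$, the data are thus distributed as a fixed function of $(Z+e,V_n)$. Here $V_n$ collects $B'$, the noise and the sampling times. Apply Theorem 2(a) with $p=\infty$ and $a_n/4$ in place of $a_n$. *Q.E.D.*

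*Proof of Corollary 2.* (a) Let $A$ be the set of paths with $F_k(z)\le\lambda$ for all $k\ge0$ and $|F_k(z)-F_{k-1}(z)|\le\lambda\rho_k$ for all $k\ge1$. By Lemma 2, its measure is at least $1-\varepsilon$ for large $\lambda$. On $A$, $\ell$ equals $T_\lambda$ with $k_n=\infty$. The calculation (6.10) then applies to any two paths in $A$.

(b) By inner regularity, we may assume that $A$ is compact. Let $\pi>0$ be its measure. Choose a uniform neighborhood $A'$ of $A$ with $\mathbb P(Z\in A'\setminus A)\le\pi/4$.

Take $\mathcal K=\{R,\dots,2R-1\}$ and let $R\to\infty$. For large $R$, every $S^k$ with $k\in\mathcal K$ maps $A$ into $A'$. By Lemma 5, some $k=k(R)\in\mathcal K$ satisfies $\mathbb P(S^kZ\in A'\setminus A)\le\pi/2$. Hence $\mathbb P(Z\in A,\ S^kZ\in A)\ge\pi/2$.

By Lemma 4, for all large $R$ there is a path $z\in A$ with $z'=S^kz\in A$ and $\ell(z')-\ell(z)\ge c_0\eta s_k$. Moreover, $\|z'-z\|_p\le s_k\delta_k^q\to0$. As in (6.11), $\omega_p(s_k\delta_k^q)\asymp s_k$, with constants that do not depend on $A$. Since $\omega_p$ is increasing, the claim follows. *Q.E.D.*
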